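# A SHORT PROOF OF A GENERIC RESULT IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider continuous coercive minimization problems with at least two criteria on a metric space which has no isolated points and whose bounded closed subsets are compact. Zaslavski proved that a generic problem of this kind, with respect to uniform convergence, has infinitely many minimal values. We give a short proof based on weighted sums of the criteria. The same argument shows that generically the set of minimal values has the cardinality of the continuum.

## 1. Introduction

A vector minimization problem asks for the minimal elements of the image of a mapping into an ordered space; see [3, 4] for the general theory. For the class of problems described below, Zaslavski [9] showed that the set of minimal values is infinite outside a set of problems of the first Baire category. A companion paper [8] treats problems for which this set is not closed. The only earlier proof of the theorem of [9] known to us is the original one. It obtains minimal values from Zorn's lemma, shows that a finite number of them cannot drop under small perturbations, and then raises that number by exactly one through a delicate construction.

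Our proof does not count minimal values. We show that generically two different members of a fixed family of weighted sums of the criteria have no common minimizer, so that each weight supplies its own minimal value. For a given pair of weights this follows from a single strict inequality, which one explicit perturbation achieves.

The weighted-sum method is classical [3, Chapter 3]. Klemenc and Scagliotti [6] recently studied the complementary question: for a fixed problem, almost every positive weight selects at most one value. Geometrically, our argument excludes certain corners of the convex hull of the image. In this respect it is related to the smoothness of typical convex bodies (Klee [5]), of convex hulls of typical compact sets (Wieacker [7]), and of convex hulls of graphs of typical continuous functions (Bruckner and Haussermann [1], Buczolich [2]). The devices of perturbing by a truncated distance function and of using a second point close to a minimizer both occur in [9, Section 3]. No result of these works is used in our proofs.

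We keep the setting of [9]. Let $(X,\rho)$ be a complete metric space whose bounded closed subsets are compact, and let $\theta\in X$. Throughout the paper $n\ge 2$ is an integer. Let $\mathcal A$ consist of the continuous mappings $F=(f_1,\dots,f_n):X\to\mathbb R^n$ which are coercive, that is,

$$f_i(x)\to\infty\quad\text{as }\rho(x,\theta)\to\infty,\qquad i=1,\dots,n. \tag{1.1}$$

This condition is vacuous when $X$ is bounded. For $F=(f_1,\dots,f_n)$ and $G=(g_1,\dots,g_n)$ in $\mathcal A$, put

$$\tilde d(F,G)=\sup_{x\in X}\max_{1\le i\le n}|f_i(x)-g_i(x)|,\qquad d(F,G)=\frac{\tilde d(F,G)}{1+\tilde d(F,G)}, \tag{1.2}$$

where $\infty/\infty=1$. Convergence in the metric $d$ is uniform convergence, and $(\mathcal A,d)$ is complete.

For $y,z\in\mathbb R^n$, write $y<z$ if $y\ne z$ and $y_i\le z_i$ for all $i$. A vector $z\in F(X)$ is a *minimal value* of $F$ if no $y\in F(X)$ satisfies $y<z$. The set of minimal values of $F$ is denoted by $v(F)$.

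For $F\in\mathcal A$ and $t>0$, define

$$F_t=tf_1+f_2+\dots+f_n,\qquad m_t(F)=\inf_{x\in X}F_t(x). \tag{1.3}$$

The following fact is standard. Its proof is included in Section 2.

**PROPOSITION 1.1.** *Let $F\in\mathcal A$ and $t>0$. Then $F_t$ has a minimizer, and $F(x)\in v(F)$ for every minimizer $x$ of $F_t$.*

The main result is [9, Theorem 1.2], with unchanged hypotheses and conclusion. We prove it in Section 4.

**THEOREM 1.2.** *Suppose that $X$ has no isolated points. Then $\mathcal A$ contains a countable intersection $\mathcal F$ of open everywhere dense sets such that $v(F)$ is infinite for every $F\in\mathcal F$.*

A few more lines, also in Section 4, give a stronger conclusion.

**THEOREM 1.3.** *Under the hypotheses of Theorem 1.2, the set $\mathcal F$ can be chosen so that $v(F)$ has the cardinality of the continuum for every $F\in\mathcal F$.*

## 2. Proof of Proposition 1.1

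The set $\{x\in X:F_t(x)\le F_t(\theta)\}$ is nonempty and closed, and it is bounded by (1.1). It is therefore compact, so the continuous function $F_t$ has a minimizer $x$. Since all weights in (1.3) are positive, $F(x')<F(x)$ would imply $F_t(x')<F_t(x)$. Hence $F(x)\in v(F)$. $\square$

## 3. An auxiliary result

**PROPOSITION 3.1.** *Suppose that $X$ has no isolated points. Let $0<s<t$ and $r=(s+t)/2$. Then the set*

$$\mathcal U(s,t)=\{F\in\mathcal A:\ m_s(F)+m_t(F)<2m_r(F)\} \tag{3.1}$$

*is open and everywhere dense in $\mathcal A$. If $F\in\mathcal U(s,t)$, then $F_s$ and $F_t$ have no common minimizer.*

*Proof.* Note that $F_s+F_t=2F_r$. A common minimizer $x$ of $F_s$ and $F_t$ would give $m_s(F)+m_t(F)=2F_r(x)\ge 2m_r(F)$. This proves the last assertion.

For every $u>0$ we have $|m_u(F)-m_u(G)|\le(u+n-1)\,\tilde d(F,G)$. Thus $m_u$ is continuous on $\mathcal A$, and $\mathcal U(s,t)$ is open.

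To prove density, let $F\in\mathcal A$ and $\epsilon>0$, and let $a$ be a minimizer of $F_r$. Since $F_s$ is continuous and $a$ is not isolated, there is a point $b\ne a$ with

$$F_s(b)-\epsilon(r-s)<F_s(a). \tag{3.2}$$

Put

$$h(x)=\min\Big\{1,\frac{\rho(x,a)}{\rho(b,a)}\Big\},\qquad G=(f_1+\epsilon h,\ f_2-\epsilon rh,\ f_3,\dots,f_n). \tag{3.3}$$

The function $h$ is continuous, $0\le h\le1$, $h(a)=0$ and $h(b)=1$. Hence $G\in\mathcal A$ and $\tilde d(F,G)\le\epsilon\max\{1,r\}$. Moreover, $G_u=F_u+\epsilon(u-r)h$ for every $u>0$. In particular $G_r=F_r$, and (3.2) gives

$$\begin{aligned}
m_s(G)+m_t(G)&\le G_s(b)+G_t(a)=F_s(b)-\epsilon(r-s)+F_t(a)\\
&<F_s(a)+F_t(a)=2F_r(a)=2m_r(G).
\end{aligned} \tag{3.4}$$

So $G\in\mathcal U(s,t)$. As $\epsilon$ is arbitrary, $\mathcal U(s,t)$ is everywhere dense. $\square$

## 4. Proofs of Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* By Proposition 3.1,

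$$\mathcal F=\bigcap\{\mathcal U(s,t):\ s,t\in\mathbb Q,\ 0<s<t\} \tag{4.1}$$

is a countable intersection of open everywhere dense sets. Let $F\in\mathcal F$. By Proposition 1.1, for each $t>0$ we can choose a minimizer $x_t$ of $F_t$, and $F(x_t)\in v(F)$.

If $F(x_s)=F(x_t)$, then $F_t(x_s)=F_t(x_t)$, so $x_s$ minimizes both $F_s$ and $F_t$. For distinct rational $s$ and $t$, Proposition 3.1 rules this out. The minimal values $F(x_t)$ with rational $t>0$ are therefore pairwise distinct, and $v(F)$ is infinite. $\square$

*Proof of Theorem 1.3.* Keep $\mathcal F$, $F$ and $x_t$ as above, and suppose that $F(x_s)=F(x_t)$ for some real numbers $0<s<t$. Then $x_s$ minimizes $F_s$ and $F_t$, and hence all their convex combinations, which are the functions $F_u$ with $s\le u\le t$. For rationals $p,q$ with $s<p<q<t$, this contradicts $F\in\mathcal U(p,q)$. Thus $t\mapsto F(x_t)$ is an injection of $(0,\infty)$ into $v(F)\subset\mathbb R^n$, and $v(F)$ has the cardinality of the continuum. $\square$
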